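# The Cut Polytope of Chordal Graphs of Treewidth Four, and the 2-Circulant Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-circulant inequalities for the max-cut problem, and their generalisation by Kaparis, Letchford and Mourtos, have supports of treewidth four. We determine all facets of the cut polytope of every chordal graph of treewidth at most four. Apart from bounds, triangle inequalities and pentagonal inequalities, they are exactly the inequalities obtained by gluing copies of five functions along a tree. Their coefficients are at most linear in the number $n$ of nodes, whereas chordal graphs of treewidth five can require exponential coefficients.

We deduce that the generalised 2-circulant inequalities are the only non-triangle facets for the complete graph whose support has no octahedron minor. We also show that a family containing all valid inequalities with support of treewidth at most four can be separated in expected time $n^5$, up to polylogarithmic factors. Finally, we settle a conjecture of Poljak and Turzik. Exact separation of the 2-circulant inequalities is $\mathcal{NP}$-hard for arbitrary points, but takes $O(n^5)$ time for points that satisfy the triangle inequalities.

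*Keywords:* max-cut problem, polyhedral combinatorics, treewidth, separation

## 1. Introduction

Given an undirected graph with rational edge weights, the *max-cut problem* asks for a bipartition of the nodes that maximises the weight of the edges between the two parts. The problem is strongly $\mathcal{NP}$-hard [9]. Many exact algorithms for it use valid inequalities for the *cut polytope* $\mathrm{CUT}(G)$, the convex hull of the incidence vectors of the cuts of the graph $G$. We write $\mathrm{CUT}_n$ for $\mathrm{CUT}(K_n)$.

Few infinite families of facets of $\mathrm{CUT}_n$ come with fast separation algorithms. The main examples are the *odd bicycle wheel* inequalities [2], the *2-circulant* (2C) inequalities of Poljak & Turzik [17], and the *generalised 2-circulant* (G2C) inequalities of Kaparis, Letchford & Mourtos [12]. These families were found one at a time, but all of their supports have treewidth four. This is the smallest treewidth at which the triangle inequalities cease to suffice.

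In this paper, we identify the general family behind these examples. Our results are as follows.

- We list all facets of $\mathrm{CUT}(G)$, in the edge variables, for every chordal graph $G$ of treewidth at most four (Theorem 1). The class includes all edge-maximal graphs of treewidth four. For non-chordal graphs, we obtain a description only by projection.
- These facets have integer coefficients of absolute value at most $2n$. For chordal graphs of treewidth five, coefficients of size $2^{\Omega(n)}$ occur (Theorem 2).
- A facet of $\mathrm{CUT}_n$ has no octahedron minor in its support if and only if it is a triangle or G2C inequality (Theorem 3).
- A family containing every valid inequality with support of treewidth at most four can be separated with $O(n^6)$ arithmetic operations, or in expected time $n^5$ up to polylogarithmic factors (Theorem 4).
- Poljak & Turzik conjectured that separating the 2C inequalities is $\mathcal{NP}$-hard. This is true (Theorem 6). For points that satisfy the triangle inequalities, however, the 2C and G2C inequalities can each be separated exactly in $O(n^5)$ time (Theorem 5).

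Section 2 recalls earlier work. Section 3 gives the complete description, Section 4 applies it to the G2C inequalities, and Section 5 deals with separation.

We use the following notation. A cut is represented by an *assignment* $s\in\{\pm1\}^n$, with $x_{ij}=(1-s_is_j)/2$. For a node set $A$, let $s_A=\prod_{i\in A}s_i$. Every function $g$ of $s$ has a unique expansion $\sum_A\hat g(A)s_A$. It is *even* if $g(-s)=g(s)$, and then only sets of even size occur.

A *quadratic* is a function $f=c+\sum_{i<j}a_{ij}s_{ij}$. Its *support* is the graph formed by the edges with $a_{ij}\ne0$. For a real vector $x$, put
$$f[x]=c+\sum_{i<j}a_{ij}(1-2x_{ij}).$$
We identify $f$ with the inequality $f[x]\ge0$, which is valid exactly when $f$ is non-negative. A *root* of a function is an assignment at which it vanishes, and a *literal* is a function $\pm s_i$. In our results on $\mathrm{CUT}_n$, we assume $n\ge5$.

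## 2. Literature Review

The standard reference on the cut polytope is [7].

### 2.1. The cut polytope

Let $N(G)$ be the cone of non-negative quadratics with support in $G$. Since $\mathrm{CUT}(G)$ is full-dimensional, its facets correspond to the extreme rays of $N(G)$. We will use this in the following form:

$(*)$ If $f$ is extreme in $N(G)$, and $h\in N(G)$ vanishes at all roots of $f$, then $h$ is a multiple of $f$.

*Switching* [2] replaces some of the $s_i$ by $-s_i$. A *copy* of a function is obtained by relabelling the nodes and switching. The *triangle* and *pentagonal* inequalities are the copies of
$$T=1+s_{12}+s_{13}+s_{23}\qquad\text{and}\qquad P=2+\sum_{1\le i<j\le5}s_{ij}.$$
They define facets of $\mathrm{CUT}(G)$ whenever their support lies in $G$. The bounds $0\le x_e\le 1$ define facets when $e$ is in no triangle [2]. The triangle inequalities describe $\mathrm{CUT}_3$ and $\mathrm{CUT}_4$, and together with the pentagonal inequalities they describe $\mathrm{CUT}_5$ [7]. They also imply the co-circuit inequalities [2].

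Barahona & Mahjoub [2] described $\mathrm{CUT}(G)$ for graphs with no $K_5$ minor, which covers treewidth three. Padberg [16] described the closely related Boolean quadric polytope for treewidth two. Barahona [1] showed that gluing graphs along a clique with at most three nodes creates no new facets. Chimani *et al.* [4] used this to treat the edge-maximal graphs with no $K_{3,3}$ minor, and handled the others by projection.

Gluing along four nodes does create new facets. For $m$ copies of $K_5$ sharing a $K_4$, Deza & Dutour Sikirić [6] report $8(8m^2-3m+2)$ facets. We know of no earlier description for general chordal graphs of treewidth four.

### 2.2. The 2-circulant inequalities

For literals $a,b,c$, let
$$\Delta(a,b,c)=1+ac+(ab+bc)/2.$$
This is the slack of a weakened triangle inequality in the sense of [12]. A *circulant sequence* of odd length $p$ is a sequence $(\ell_i)_{i\in\mathbb Z}$ of literals with $\ell_{i+p}=(-1)^{(p-1)/2}\ell_i$. Define
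$$C(\ell)=\sum_{i=0}^{p-1}\Delta(\ell_{i-1},\ell_i,\ell_{i+1})-3=p-3+\sum_{i=0}^{p-1}(\ell_i\ell_{i+1}+\ell_i\ell_{i+2}).\tag{1}$$

The G2C inequalities are the functions (1) in which $p\ge5$ and $\ell_0,\dots,\ell_{p-1}$ involve distinct nodes (see Subsection 3.2 and Lemma 5 of [12]). Their support is the *2-circulant* on $p$ nodes, and they define facets of $\mathrm{CUT}_n$ [12]. Those with $p\equiv1\bmod4$ are the *switched 2C* (S2C) inequalities. If, moreover, all literals are positive, we have a 2C inequality.

*Collapsing* identifies nodes, and so allows a node to be repeated in the sequence. As in [12], the resulting *extended* families are called E2C, ES2C and EG2C.

### 2.3. Treewidth

A *tree decomposition* of $G$ is a tree whose vertices $t$ carry node sets $W_t$, called *bags*. Each edge must lie in a bag, and the bags containing any given node must form a non-empty subtree. The *treewidth* of $G$ is at most $k$ if bags of size at most $k+1$ suffice.

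The maximal cliques of a chordal graph are the bags of a tree decomposition, called a *clique tree*. A *4-tree* is built from $K_5$ by repeatedly joining a new node to a 4-clique. The 4-trees are chordal, and they are the edge-maximal graphs of treewidth four.

The next lemma is the usual dynamic programming argument. It is dual to the known extended formulations for graphs of bounded treewidth (e.g., [19]).

**Lemma 1.** *Consider a tree decomposition, and let $f\ge0$ be a sum of even functions, each depending on a single bag. Then $f=\sum_tg_t$, where $g_t$ is even, non-negative, and depends only on $W_t$.*

**Proof.** Take a leaf $t$ with neighbour $u$. Let $f'$ be the minimum of $f$ over the variables in $W_t\setminus W_u$. Then $g_t=f-f'$ has the required properties, and $f'$ satisfies the hypothesis for the tree without $t$. Apply induction. □

### 2.4. Separation

Gerards [10] gave a polynomial-time algorithm for the odd bicycle wheel inequalities. Letchford [13] used disjunctive programming to separate a family that also contains the 2C inequalities. Algorithms running in $O(n^5)$ time appear in [11, 12, 14]. They all separate families larger than the 2C family, and the conjecture of Poljak & Turzik is recorded as open in [12].

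By Lemma 1, a family containing all valid inequalities with support of treewidth at most four can be separated by solving a linear program with $\Theta(n^4)$ variables and $\Theta(n^5)$ constraints. We will use shortest paths instead.

## 3. Facets from Trees of Blocks

Subsection 3.1 analyses functions of five variables, and Subsection 3.2 proves the main theorem. Subsection 3.3 gives some facets for complete graphs, and Subsection 3.4 considers treewidth five.

### 3.1. The five blocks

A *port* of an even function $g$ is a 4-set $A$ with $\hat g(A)\ne0$. The *sign* of the port is the sign of $\hat g(A)$.

**Definition 1.** *A "block" is a copy of one of the following functions.*

| | Function | Ports | Positive exactly when |
|---|---|---|---|
| $F_1$ | $3+\sum_{i<j\le4}s_{ij}+2s_5(s_1+s_2+s_3+s_4)-s_{1234}$ | 1 | $s_5(s_1+s_2+s_3+s_4)>0$ |
| $F_2$ | $(1+s_{12})(1+s_{1345})$ | 2 | $s_1=s_2=s_3s_4s_5$ |
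| $F_3$ | $2+2s_{12}+(s_1+s_2)(s_3+s_4+s_5-s_{345})$ | 2 | $s_1=s_2=\mathrm{sign}(s_3+s_4+s_5)$ |
| $F_4$ | $(1+s_{12}+s_{13}+s_{23})(1+s_{45})$ | 3 | $s_1=s_2=s_3$ and $s_4=s_5$ |
| $F_5$ | $\prod_{i=2}^5(1+s_{1i})$ | 5 | $s_1=\dots=s_5$ |

Each block vanishes outside the set shown. With $\Sigma=s_1+\dots+s_4$, we have $F_1=2(|\Sigma|+s_5\Sigma)$. The other blocks are constant where they are positive. Every port has coefficient $\pm1$. We also need the auxiliary function
$$Q=(1+s_{12})(1+s_{13})(1+s_{14}),$$
which has one port.

**Lemma 2.**

*(a) Every non-negative even function $g$ of five variables is a non-negative combination of blocks and copies of $T$, $P$ and $Q$. The terms can be chosen so that each of their ports is a port of $g$, with the same sign.*

*(b) Let $g$ be a block, and let $h$ be a non-negative even function of the same five variables. If $h$ vanishes at all roots of $g$, and all ports of $h$ are ports of $g$, then $h$ is a multiple of $g$.*

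*(c) Every assignment to a port of a block extends to a root of that block.*

**Proof.** Let $W=\{1,\dots,5\}$. For a family $\mathcal A$ of 4-subsets of $W$, let $K(\mathcal A)$ be the cone of non-negative even functions on $W$ with all ports in $\mathcal A$.

The non-negative even functions whose ports satisfy the condition in (a) form a pointed polyhedral cone containing $g$. Let $h$ be extreme in this cone, and let $\mathcal A$ be its set of ports. The sign constraints for the sets in $\mathcal A$ are slack at $h$, so $h$ is extreme in $K(\mathcal A)$. It suffices to identify $h$. If $\mathcal A=\emptyset$, it is a multiple of a copy of $T$ or $P$, by the description of $\mathrm{CUT}_5$. So assume $\mathcal A\ne\emptyset$.

Represent each pair $\pm s$ by the member with $s_W=1$. On these 16 points, $s_{W\setminus\{i\}}=s_i$. Let $I=\{i:W\setminus\{i\}\notin\mathcal A\}$, so that $|I|\le4$. Then $K(\mathcal A)$ consists of the non-negative weightings of the 16 points under which each coordinate in $I$ has mean zero. If $I=\emptyset$, then $h$ is positive at just one point, and we obtain $F_5$.

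Otherwise, let $h$ be positive at $k$ points, and scale its total weight to 1. Each coordinate in $I$ splits these points into two parts of weight $1/2$. By extremality, the corresponding equations have rank $k-1$. Thus $k\le5$, and at least $k-1$ different splits occur. If some part is a single point, no other split is possible, and so $k=2$. This leaves three cases.

*Case 1: $k=2$.* The two points have equal weight, and they differ in two or four coordinates. We obtain $F_4$ or $Q$, respectively.

*Case 2: $k=4$.* All three splits into two pairs occur, say in coordinates 3, 4 and 5. Hence the weights are equal, and $s_{345}$ is constant on the four points. After switching, $s_{345}=s_{12}=1$ there. So $h$ is a multiple of the indicator function of $s_1=s_2=\varphi(s_3,s_4,s_5)$, where $\varphi$ is an odd function with values $\pm1$. There are 16 such functions: six literals, the two functions $\pm s_{345}$, and eight majorities of three literals. They give $T$, $F_2$ and $F_3$, respectively.

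*Case 3: $k=5$.* Say $I=\{1,2,3,4\}$. There are four different pairs of points of weight $1/2$. No two are disjoint, since the fifth point has positive weight. So the four pairs have a common point. This point has weight $1/3$, and the others have weight $1/6$. After switching, the common point is $(1,1,1,1,1)$. Each other point then has exactly one entry $+1$ in $I$, and has $s_5=-1$. We obtain $F_1$.

This proves (a). For (b), define $I$ from the ports of $g$. The blocks $F_1,\dots,F_5$ are positive at $5,4,4,2,1$ points, and the equations for $I$ have rank $4,3,3,1,0$ on those points. So the solution is unique up to scale.

For (c), in $F_1$ choose $s_5$ with $s_5\Sigma\le0$. Each of $F_2,\dots,F_5$ can be positive only if the variable outside the port equals a particular variable in the port. Give it the opposite value. □

### 3.2. The complete description

We now glue blocks together so that their terms of degree four cancel.

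**Definition 2.** *A "block tree" is a tree with at least two vertices, in which each vertex $t$ carries a block $g_t$ on a 5-set $W_t$, such that:*

*(i) the sets $W_t$ containing any given node form a subtree;*

*(ii) the map $u\mapsto W_t\cap W_u$ is a bijection from the neighbours of $t$ to the ports of $g_t$;*

*(iii) for adjacent $t$ and $u$, the port $W_t\cap W_u$ has opposite signs in $g_t$ and $g_u$.*

*The non-negative quadratic $\sum_tg_t$ is called a "tree inequality", and the sets $W_t$ are its bags.*

When we move outwards through a block tree, each new bag brings exactly one new node. So there are at most $n-4$ blocks. Moreover, Lemma 2(c) gives the following *extension property*. Any assignment to a port extends to a root of the tree inequality. So does any assignment to the bags of a subtree at which the blocks of that subtree vanish.

**Theorem 1.** *Let $G$ be a chordal graph of treewidth at most four. Up to positive scaling, the facet-defining inequalities for $\mathrm{CUT}(G)$ are exactly:*

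*(a) the bounds $0\le x_e\le1$, for edges $e$ in no triangle;*

*(b) the triangle and pentagonal inequalities on cliques of $G$;*

*(c) the tree inequalities whose bags are cliques of $G$.*

**Proof.** *Part 1: there are no other facets.* Let $f$ define a facet not of type (a) or (b). Fix a clique tree $\mathcal C$ of $G$, and write $f=\sum_tf_t$ as in Lemma 1. The set of these decompositions is compact. Choose one that minimises
$$\sum_t\sum_{|A|=4}|\hat f_t(A)|.\tag{2}$$
Since $f$ is quadratic, every port of $f_t$ is a port of some other $f_u$, with the opposite sign.

If $|W_t|\le4$, then $f_t$ has no port, because $W_t$ is a maximal clique. So $f_t\in N(G)$, and $(*)$ gives $f_t=0$, since otherwise $f$ would be a bound or a triangle inequality.

Decompose each remaining $f_t$ as in Lemma 2(a). By $(*)$, no copy of $T$ or $P$ occurs. Suppose that a copy of $Q$ occurs in $f_t$, with port $A$. Move a small multiple of it from $f_t$ to a function $f_u$ in which $A$ has the opposite sign. This decreases (2), a contradiction. So all terms are blocks.

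We grow a tree from any one of these blocks. Suppose that a chosen block, taken from $f_t$, has a port $A$ that is not yet matched. Some $f_u$ has $A$ as a port of the opposite sign, and hence so does one of its blocks. Attach that block as a new vertex.

Consider a path in the growing tree, with cliques $t_0,\dots,t_r$ and ports $A_1,\dots,A_r$. We have $t_{i-1}\ne t_i$ and $A_i\ne A_{i+1}$. On the path from $t_{i-1}$ to $t_i$ in $\mathcal C$, any two consecutive cliques intersect exactly in $A_i$. Therefore the concatenation of these $r$ paths never immediately retraces an edge. Since $\mathcal C$ is a tree, the concatenation is a path. It follows that $t_0,\dots,t_r$ are distinct, and that each of their bags contains $W_{t_0}\cap W_{t_r}$.

Thus the process stops, and it produces a block tree. All of its blocks vanish at the roots of $f$. By $(*)$, $f$ is a multiple of their sum.

*Part 2: all of the listed inequalities define facets.* For (a) and (b), this is known. Let $f=\sum_tg_t$ be as in (c). Its bags form a 4-tree $H$, with node set $U$, say. Since 4-trees are edge-maximal, $H$ is an induced subgraph of $G$. Let $h\in N(G)$ vanish at all roots of $f$. We must show that $h$ is a multiple of $f$.

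First, no non-zero linear form $L$ in the variables of $U$ vanishes at all roots of $f$. To see this, order the bags outwards from a fixed port. If $L$ involves only that port, use the extension property. Otherwise, let $i$ be the last node introduced that appears in $L$, and let $g_t$ be the block that introduces it. This block is positive at no more than five pairs $\pm s$, while its port $W_t\setminus\{i\}$ has eight such pairs. So some assignment to that port makes $g_t$ vanish for both values of $s_i$. The extension property now gives two roots that differ at $i$ and agree at all earlier nodes. The form $L$ cannot vanish at both.

The variables outside $U$ can be chosen freely in a root of $f$. Hence $h$ has no edge with both ends outside $U$. By the previous paragraph, it has no edge with one end outside $U$ either. So $h\in N(H)$.

Apply Lemma 1 to the block tree, obtaining $h=\sum_th_t$. By the extension property, $h_t$ vanishes at all roots of $g_t$. A 4-subset of $W_t$ that is not a port of $g_t$ lies in no other bag, so it is not a port of $h_t$. Lemma 2(b) gives $h_t=\lambda_tg_t$. For adjacent $t$ and $u$, the port $W_t\cap W_u$ lies in no third bag, by (i) and (ii). Its coefficient in $h$ is zero, so $\lambda_t=\lambda_u$. Thus $h$ is a multiple of $f$. □

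As a check, take $m$ copies of $K_5$ sharing a $K_4$. There are $4(4+6m)$ triangle inequalities and $16m$ pentagonal inequalities. A block tree consists of two copies of $F_1$ with opposite signs, giving $128\binom m2$ inequalities. The total is $8(8m^2-3m+2)$, in agreement with [6].

Every graph of treewidth at most four on $n\ge5$ nodes is contained in a 4-tree on the same nodes. This gives the following.

**Corollary 1.** *Every valid inequality for $\mathrm{CUT}_n$ whose support has treewidth at most four is a non-negative combination of triangle, pentagonal and tree inequalities. If it defines a facet, it is a multiple of one of them.*

The Boolean quadric polytope of a graph is affinely equivalent to the cut polytope of the graph obtained by adding a node adjacent to all others [5]. So Theorem 1 also gives all of its facets for chordal graphs of treewidth at most three.

### 3.3. Facets for complete graphs

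A tree inequality need not define a facet of $\mathrm{CUT}_n$. The following sufficient condition applies to arbitrarily large branching trees.

**Proposition 1.** *If a block tree has at least three vertices, and all of its non-leaf blocks are copies of $F_5$, then its inequality defines a facet of $\mathrm{CUT}_n$.*

**Proof.** Let $h\in N(K_n)$ vanish at all roots. As above, $h$ involves only nodes in $U$. Let $u,v\in U$ share no bag. We will find a root that remains a root when $s_u$, $s_v$ or both are changed. This forces $\hat h(\{u,v\})=0$, and Theorem 1 then finishes the proof.

Take the shortest path in the tree from a bag containing $u$ to a bag containing $v$. Call an assignment, considered up to sign, a *state*. The first block vanishes for both values of $s_u$ in three of the eight states of its port if it is a copy of $F_1$, and in seven if it is a copy of $F_5$. The same holds for $v$ and the last block. If the path has two vertices, these two sets of states meet, because the blocks are not both leaves.

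Suppose that the path is longer. Call a set of states of a port *rich* if its restriction to each triple contains at least three of the four states. The two sets just described are rich, as is every set of five or more states.

Two ports of a copy of $F_5$ share a triple. A rich set at one port can be extended, through roots of the block, to at least $2\cdot3-1=5$ states of the other. So richness propagates from both ends of the path. At an inner block, the two sides therefore allow at least two common states of the triple. One of these is not constant in the block's literals, and so makes the block vanish.

Finally, extend the assignment outwards from the path. For a copy of $F_5$, make the new literal differ from one whose node is neither $u$ nor $v$. For a copy of $F_1$, make it oppose the majority of three such literals. □

The smallest example consists of $F_5$ and five copies of $F_1$:
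$$2\sum_{1\le i<j\le5}x_{ij}+\sum_{1\le i,j\le5,\ i\ne j}x_{i,5+j}\le24.$$

### 3.4. Treewidth five

Each block contributes at most 2, in absolute value, to each edge. So the facets in Theorem 1 can be written as $\alpha^Tx\le\beta$, with $\alpha$ integral and $\|\alpha\|_\infty\le2n$. No polynomial bound holds at the next treewidth.

**Theorem 2.** *For each $k\ge1$, there is a chordal graph $G$ of treewidth five, with $6k+6$ nodes, and a facet of $\mathrm{CUT}(G)$ for which every defining inequality $\alpha^Tx\le\beta$ with $\alpha$ integral has $\|\alpha\|_\infty=\Omega(2^k)$.*

**Proof.** Start with the cliques $\{a,b,u_{j-1},w_{j-1},u_j,w_j\}$ for $j=1,\dots,k$. *Mark* the set $A_0=\{a,b,u_0,w_0\}$, and the sets $\{a,b,w_{j-1},u_j\}$ and $\{a,b,w_{j-1},w_j\}$ for each $j$. For each marked set $A$, add two nodes, each adjacent to exactly the nodes of $A$. On the two new 5-cliques, fix copies of $F_1$ in which $A$ is the port, with opposite signs.

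For $|\tau|\le2^{-k-2}$, we define a random assignment. Choose $s_a,s_b,s_{u_0}$ uniformly and independently. Put $\rho=s_as_b$ and $\pi_j=1/4+\rho(-2)^j\tau$. Given these choices, let at most one of $w_{j-1},u_j,w_j$ disagree with $u_{j-1}$, with respective probabilities $\pi_{j-1},\pi_j/2,\pi_j/2$. Then $u_j$ and $w_j$ disagree with probability $\pi_j$, so this can be done for $j=1,\dots,k$ in turn. Choose the value of each added node so that its block vanishes, breaking ties uniformly.

The edges of the initial cliques have means independent of $\tau$. Since $\pi_{j-1}+\pi_j/2=3/8$, the marked sets satisfy
$$\mathbb E\,s_{A_0}=-2\tau,\qquad\mathbb E\,s_A=0\quad(A\ne A_0).\tag{3}$$
So the mean cut vector has the form $x(\tau)=x^0+\tau x^1$. The entries of $x^0$ and $x^1$ come from a finite set of rationals independent of $k$, and $x^1$ has at most eight non-zero entries.

Now let $\tau$ be any real number for which some distribution on cuts has mean $x(\tau)$. For a marked set $A$, non-negativity of its two blocks bounds $\mathbb E\,s_A$ from above and below. Both bounds are affine in $\tau$. For small $\tau$ they equal the value in (3), so they do for all $\tau$. Thus (3) holds for this distribution too.

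Put $z(v,v')=\mathbb E(\rho\,x_{vv'})$. Since $\mathbb E\rho=0$, (3) gives
$$z(u_0,w_0)=\tau,\qquad z(w_{j-1},u_j)=z(w_{j-1},w_j)=0.$$
For distinct $v,v'\in\{w_{j-1},u_j,w_j\}$, the triangle inequality $x_{vv'}\le x_{u_{j-1}v}+x_{u_{j-1}v'}$ is tight at $x(\tau)$. It is therefore tight for every cut of positive probability, and $z$ satisfies the same equation. The three equations yield $z(u_j,w_j)=-2z(u_{j-1},w_{j-1})$. Hence $|\tau|\le2^{-k}$.

The largest $\tau^*$ with $x(\tau^*)\in\mathrm{CUT}(G)$ thus lies in $(0,2^{-k}]$. Some facet is tight at $x(\tau^*)$ and has $\alpha^Tx^1>0$. If $\alpha$ is integral, so is $\beta$, and
$$2^{-k}\ge\tau^*=\frac{\beta-\alpha^Tx^0}{\alpha^Tx^1}\ge\frac{c}{\|\alpha\|_\infty}$$
for an absolute constant $c>0$. □

## 4. The Place of the G2C Inequalities

In Subsection 4.1, we characterise the G2C inequalities by an excluded minor. In Subsection 4.2, we show that collapsing them gives nothing stronger, once the triangle inequalities are present.

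### 4.1. An excluded-minor characterisation

Maharry [15] proved that every 4-connected graph with no octahedron ($K_{2,2,2}$) minor is a 2-circulant with an odd number of nodes. Conversely, these graphs have no octahedron minor (see [8]).

**Theorem 3.** *A facet-defining inequality for $\mathrm{CUT}_n$ has no octahedron minor in its support if and only if it is a multiple of a triangle or G2C inequality.*

**Proof.** Only necessity needs proof. Let $f=c+\sum a_{ij}s_{ij}$ define a non-triangle facet with no such minor. Its support has at least five nodes.

Suppose that a set $S$ of at most three nodes separates the support. Write $f=f_1+f_2$ according to the two sides, and let $m$ be the minimum of $f_1$ over its variables outside $S$. An even function of at most three variables is quadratic. So $f=(f_1-m)+(f_2+m)$ contradicts extremality.

The support is therefore a 2-circulant on nodes $1,\dots,p$, with $p$ odd. If $p=5$, then $f$ is pentagonal, and hence G2C. Assume $p\ge7$.

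Let $i$ and $j$ be neighbours of a node $v$. Some root has $a_{vi}s_{vi}>0$ and $a_{vj}s_{vj}>0$, since otherwise a copy of $T$ vanishes at all roots. Changing $s_v$ in that root cannot decrease $f$. So $|a_{vi}|+|a_{vj}|$ is at most the corresponding sum for the other two edges at $v$. This holds for every pair, so the four absolute values are equal. By connectivity, all edge coefficients have the same absolute value.

The support lies in the 4-tree with bags
$$W_i=\{i-1,i,i+1,p-1,p\}\qquad(2\le i\le p-3).$$
Only consecutive bags share four nodes, and the nodes $1$ and $p-2$ lie only in the end bags. By Theorem 1, we may assume that $f$ is a tree inequality on this whole path. Its end blocks are copies of $F_1$, so all edge coefficients are $\pm2$.

Let $3\le i\le p-4$. The edge $\{i-1,i+1\}$ lies only in $W_i$, so the block there is a copy of $F_3$ rather than $F_2$. Each of the edges $\{i-1,i\}$ and $\{i,i+1\}$ receives $\pm1$ from exactly two blocks, and these contributions must agree. Thus the coefficients on the triangle $\{i-1,i,i+1\}$ have the same signs as in the block, and their product is positive. By rotating the labels, this holds for every $i$.

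It follows that
$$f/2=\sum_{i=0}^{p-1}\Delta(\ell_{i-1},\ell_i,\ell_{i+1})-\gamma$$
for literals with $\ell_{i+p}=\kappa\ell_i$, where $\kappa=\pm1$ and $\gamma$ is the minimum of the sum. If $\kappa=(-1)^{(p-1)/2}$, this is a G2C inequality.

Otherwise, giving $\ell_0,\dots,\ell_{p-1}$ the values $+,+,-,-,+,+,\dots$ shows that $\gamma\le1$. But the triangle inequalities imply
$$\sum_i\Delta(\ell_{i-1},\ell_i,\ell_{i+1})\ge\sum_i\frac{1+\ell_{i-1}\ell_{i+1}}2\ge1,$$
where the last step is a co-circuit inequality. So they imply $f$, a contradiction. □

### 4.2. The effect of collapsing

**Proposition 2.** *The ES2C and EG2C families are equal.*

**Proof.** Let $\ell$ have length $p\equiv3\bmod4$. Repeat the list $\ell_0,\dots,\ell_{p-1},-\ell_0,-\ell_1$ periodically. This is a circulant sequence of length $p+2\equiv1\bmod4$. Its sum in (1) consists of the original $p$ terms and two terms of the form $\Delta(a,b,-a)$, which are identically zero. □

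The inclusion between these families is stated to be strict in [12], without proof. Our argument identifies adjacent nodes of the circulant, which the definition of collapsing in [12] permits. Under that definition, the ES2C and EG2C relaxations coincide. This accounts for the identical bounds reported there on all 60 test instances.

**Lemma 3.** *Suppose that $x^*$ satisfies the triangle inequalities and violates an EG2C inequality. Then it violates a G2C inequality by at least as much, in the scaling (1). If the first inequality is E2C, the second can be chosen to be 2C.*

**Proof.** Let $C(\ell)[x^*]<0$, and suppose that a node is repeated. Since $p$ is odd, we can shift the indices so that $\ell_k=\pm\ell_0$, with $k$ even and $2\le k\le p-1$. We will construct a shorter sequence.

For literals $a,b$, put $d(a,b)=\frac12(1-ab)[x^*]$. By the triangle inequalities, $d$ is a pseudometric. Also, $d(a,-b)=1-d(a,b)$. Define
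$$m_i=(-1)^{\lfloor i/2\rfloor}\ell_i,\qquad r_i=d(m_i,m_{i+1}),\qquad e_i=d(m_{i-1},m_{i+1}).$$
The $i$th term of (1), evaluated at $x^*$, is
$$\Delta_i=2e_i+(-1)^i(r_{i-1}-r_i).$$
Since $|r_{i-1}-r_i|\le e_i$, we obtain, for every $q\ge0$,
$$\sum_{i=0}^q\Delta_i\ge2\sum_{\substack{0\le i\le q\\ i\text{ even}}}e_i+r_{-1}-r_q,\tag{4}$$
$$\sum_{i=0}^q\Delta_i\ge2\sum_{\substack{0\le i\le q\\ i\text{ odd}}}e_i-r_{-1}+r_q.\tag{5}$$
Note also that $m_p=m_0$ and $m_{p-1}=-m_{-1}$, so $r_{p-1}=1-r_{-1}$.

*Case 1: $m_k=-m_0$.* Then $d(m_0,m_k)=1$ and $d(m_k,m_{p-1})=r_{-1}$. Taking $q=p-1$ in (5) gives
$$\sum_{i=0}^{p-1}\Delta_i\ge2(1+r_{-1})-r_{-1}+(1-r_{-1})=3.$$
This contradicts the violation.

*Case 2: $m_k=m_0$.* Put $p'=p-k$, and let $\ell'$ be the circulant sequence of length $p'$ with $\ell'_i=(-1)^{k/2}\ell_{k+i}$ for $0\le i<p'$. The same formula then holds for $i=p'$, and we have $\ell'_0=\ell_0$ and $\ell'_{-1}=\ell_{-1}$. Its terms are $\Delta'_i=\Delta_{k+i}$ for $1\le i<p'$, and
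$$\Delta'_0=2d(m_{-1},m_{k+1})+r_{-1}-r_k\le\sum_{i=0}^k\Delta_i,$$
by (4). So $C(\ell')[x^*]\le C(\ell)[x^*]$. The function (1) is identically zero for lengths 1 and 3, so $p'\ge5$.

If all literals of $\ell$ are positive, then $m_k=m_0$ forces $k\equiv0\bmod4$, and $\ell'$ again gives an E2C inequality. Repeat the step until the nodes are distinct. □

## 5. Separation Algorithms and Complexity

We first treat all inequalities of treewidth at most four, and then turn to exact separation of the 2C and G2C inequalities.

### 5.1. Inequalities of treewidth four

We use the Las Vegas algorithm of Bernstein, Nanongkai & Wulff-Nilsen [3]. Its input is a digraph with $N$ nodes, $m$ arcs and integer lengths at least $-L$, where $L\ge2$. It returns a shortest-path tree or a negative cycle in expected time $O(m\log^8N\log L)$.

**Theorem 4.** *Let $x^*$ have rational entries in $[0,1]$, with common denominator $D$. One can either find a valid inequality for $\mathrm{CUT}_n$ violated by $x^*$, or conclude that $x^*$ satisfies every valid inequality with support of treewidth at most four,*

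*(a) deterministically, with $O(n^6)$ arithmetic operations;*

*(b) by a Las Vegas algorithm, in expected time $n^5\log^{O(1)}(nD)$.*

*The support of the inequality returned may have larger treewidth.*

**Proof.** Check the triangle and pentagonal inequalities by enumeration. By Corollary 1, it remains to find a violated inequality whenever a tree inequality is violated.

A *certificate* for a signed 4-set $(A,\varepsilon)$ is a non-negative function $\varepsilon s_A+h$, with $h$ quadratic. Its *cost* is $h[x^*]$. Certificates for $(A,+)$ and $(A,-)$ add up to a valid inequality, which is violated if their total cost is negative.

There are $O(n^5)$ blocks. For a block $g$, let $c(g)$ be the value at $x^*$ of its terms of degree at most two. Suppose that its signed ports are $(A,\varepsilon),(A_1,\varepsilon_1),\dots,(A_r,\varepsilon_r)$. Adding certificates for all $(A_i,-\varepsilon_i)$ to $g$ gives a certificate for $(A,\varepsilon)$. In particular, deleting an edge of a block tree leaves two *branches*, which are certificates for the two signs of one port.

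(a) Put $\lambda_0=\infty$, and for $j=1,\dots,n$ compute
$$\lambda_j(A,\varepsilon)=\min_g\Big\{c(g)+\sum_{i=1}^r\lambda_{j-1}(A_i,-\varepsilon_i)\Big\},$$
where $g$ ranges over the blocks with signed port $(A,\varepsilon)$. Each round takes $O(n^5)$ operations. Every finite label is the cost of a certificate. By induction, $\lambda_j(A,\varepsilon)$ is at most the cost of any branch for $(A,\varepsilon)$ with at most $j$ blocks. So a violated tree inequality forces $\lambda_n(A,+)+\lambda_n(A,-)<0$ for some $A$.

(b) We reduce the number of rounds by following heavy paths (cf. [18]). Again put $\lambda_0=\infty$. In round $j$, form a digraph whose nodes are a source and the signed 4-sets. A block with a single port gives an arc from the source to that signed port, of length $c(g)$. Every other block gives, for each ordered pair $(A_1,A)$ of distinct ports, an arc from $(A_1,-\varepsilon_1)$ to $(A,\varepsilon)$, of length
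$$c(g)+\sum_{i=2}^r\lambda_{j-1}(A_i,-\varepsilon_i).$$
Arcs of infinite length are omitted.

Each arc represents a non-negative function, and the terms of degree four cancel between consecutive arcs. So a negative cycle gives a violated valid inequality, and we stop. Otherwise, let $\lambda_j$ give the distances from the source. These are costs of certificates.

We claim that $\lambda_j(A,\varepsilon)$ is at most the cost of any branch for $(A,\varepsilon)$ with fewer than $2^j$ blocks. Use induction on $j$, and then on the size of the branch. Remove its top block, and let a largest remaining sub-branch be attached at $A_1$. Every other sub-branch has fewer than $2^{j-1}$ blocks, so the arc above proves the claim. Thus $\lceil\log_2n\rceil$ rounds suffice.

Each digraph has $O(n^5)$ arcs. The absolute values of the finite labels grow by a factor $O(n^4)$ per round. After scaling by $D$, the lengths are therefore integers with $O(\log^2n+\log D)$ bits. The time bound follows from [3].

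In both algorithms, record the choice that attains each label. One backward pass then gives the multiplicity of each block, and hence the inequality. □

### 5.2. Exact separation when the triangle inequalities hold

**Theorem 5.** *If $x^*$ satisfies the triangle inequalities, then one can find a violated 2C inequality, or prove that none exists, in $O(n^5)$ time. The same holds for the G2C inequalities.*

**Proof.** We use the shortest-path method of [11, 12], with repeated nodes allowed. Form a digraph with nodes $(a,b,q)$, where $a,b$ are literals and $q\in\mathbb Z_4$. Include an arc from $(a,b,q)$ to $(b,c,q+1)$, of length $\Delta(a,b,c)[x^*]\ge0$, for every literal $c$.

An ES2C inequality is violated exactly when the distance from some $(a,b,0)$ to $(a,b,1)$ is less than 3. This can be tested with $O(n^2)$ calls to Dijkstra's algorithm, each taking $O(n^3)$ time.

If no such path exists, Proposition 2 shows that all G2C inequalities hold. Otherwise, we obtain a violated sequence of length $O(n^2)$. The proof of Lemma 3 converts it to a violated G2C inequality in $O(n^4)$ time. For the 2C inequalities, use only positive literals. □

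### 5.3. Exact separation in general

**Theorem 6.** *Deciding whether a point $x^*$ with entries in $[0,1]$ violates a 2C inequality is $\mathcal{NP}$-complete, even when all entries are multiples of $1/20$.*

**Proof.** Membership of $\mathcal{NP}$ is clear. We reduce from three-dimensional matching [9]. We are given disjoint $k$-sets $U,U'$ and a set of triples $M\subseteq\{1,\dots,k\}\times U\times U'$. We must choose one triple for each first entry, or *level*, without repeating an element of $U\cup U'$.

*Construction.* Take three nodes $c_1,c_2,c_3$ and four disjoint classes
$$A^+=U\cup\{u^*\},\quad A^-=U',\quad B^+=M\cup\{t^*\},\quad B^-=\{z_1,\dots,z_k\}.$$
Given $\sigma\in\{\pm1\}^5$, assign $\sigma_i$ to $c_i$, $\pm\sigma_4$ to $A^\pm$, and $\pm\sigma_5$ to $B^\pm$. Up to sign, $P$ has ten roots $\sigma$. Let $x^0$ be the average of the ten resulting cuts.

Declare the following pairs *forbidden*:

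- a triple in $M$ and a node of $A^+\cup A^-$ that is not one of its elements;
- a node of $B^+$ and a node of $B^-$, except for $\{t^*,z_k\}$ and the pairs $\{t,z_i\}$ where $t$ has level $i$ or $i+1$;
- a node of $B^+$ and one of $c_1,c_2,c_3$, except for $\{t^*,c_1\}$, $\{t^*,c_2\}$ and the pairs $\{t,c_3\}$ where $t$ has level 1.

Each forbidden pair $e$ has $x^0_e\ge2/5$. Obtain $x^*$ from $x^0$ by setting these entries to zero and adding $1/20$ to the entry for $\{c_1,c_2\}$.

For a 2C inequality $C$, the value $C[x^0]$ is a non-negative multiple of $1/10$. In passing to $x^*$, each forbidden edge of its support adds at least $4/5$, while the edge $\{c_1,c_2\}$ subtracts $1/10$. So $C$ is violated exactly when $C[x^0]=0$ and its support contains $\{c_1,c_2\}$ but no forbidden pair.

*From a matching to a violated inequality.* Given a matching $t_i=(i,u_i,u'_i)$, take the cyclic sequence
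$$c_1,c_2,c_3,\ u_1,t_1,u'_1,z_1,\ \dots,\ u_k,t_k,u'_k,z_k,\ u^*,t^*.$$
It has $4k+5$ distinct nodes and uses no forbidden pair. At $x^0$, each of the five terms $\Delta$ that involve some $c_i$ equals $3/5$, and all other terms vanish. So its inequality is violated by $x^*$.

*From a violated inequality to a matching.* Let $C$ be violated. As a function of $\sigma$, it is a non-negative quadratic that vanishes at all roots of $P$. Its coefficient of $\sigma_1\sigma_2$ is 1, so it equals $P$, by $(*)$. Hence $c_1,c_2,c_3$ form a triangle in the circulant. Each of them has exactly two further neighbours. Comparing the coefficients of $\sigma_i\sigma_4$ and $\sigma_i\sigma_5$ shows that one is in $A^+$ and the other is in $B^+$.

No node of $B^+$ may be adjacent to all three, so $p\ge9$. The three nodes are therefore consecutive. Let $v_1,\dots,v_r$ be the rest of the sequence. Each of the pairs $\{v_{r-1},v_r\}$, $\{v_r,v_1\}$ and $\{v_1,v_2\}$ meets both $A^+$ and $B^+$. Reversing the sequence if necessary, we have $v_1,v_{r-1}\in A^+$ and $v_2,v_r\in B^+$.

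The five terms that involve some $c_i$ already sum to 3 at $x^0$, so all other terms vanish there. Since $\Delta(a,b,c)\ge1$ when $a=c$, all ten cuts separate $v_i$ from $v_{i+2}$, for $1\le i\le r-2$. Thus $v_1,v_2,\dots$ visit the classes $A^+,B^+,A^-,B^-$ in cyclic order.

The node $v_r$ is adjacent to two of the $c_i$, so it is $t^*$. Then $v_2$ is adjacent to $c_3$, so it is a triple of level 1. The path $v_2,v_4,\dots,v_r$ alternates between $B^+$ and $B^-$ and avoids the forbidden pairs. It must therefore contain a triple of every level. Each such triple lies between its own two elements in the sequence, and any two triples are at least four positions apart. Since the nodes are distinct, these triples give a matching. □

Three questions remain open. Which tree inequalities define facets of $\mathrm{CUT}_n$? Can the S2C inequalities be separated exactly in polynomial time when the triangle inequalities hold? (The shortening step in Lemma 3 can leave that family.) Finally, do branching tree inequalities improve the bounds of [12] in practice? We have not tested them computationally.
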